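\documentclass[a4paper]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{geometry}

\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\coker}{\operatorname{coker}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
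\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ques}[theorem]{Question}

\title{The secondary term in the Cohen-Lenstra-Gerth heuristic for quadratic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Smith proved that the groups $2\Cl[2^\infty]$ of quadratic fields follow the Cohen-Lenstra distribution. We determine the error term in this theorem asymptotically. For every fixed finite abelian $2$-group $G$, and for real and for imaginary fields, the number of discriminants up to $X$ with $2\Cl[2^\infty]\simeq G$ has a secondary term $B_\pm(G)X/(\log X)^{1/4}$, where $B_\pm(G)$ is explicit and nonzero. The result is unconditional. At the prime $2$, it answers a question of Xu and Zhu and disproves their conjecture that the error is asymptotic to a multiple of a power of $X$. For the $4$-rank we obtain an asymptotic expansion of arbitrary length, whose coefficients are eigenvectors of the corank Markov chain of random matrices over $\BF_2$.
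\end{abstract}
\maketitle

\section{Introduction}
\subsection{Cohen-Lenstra-Gerth heuristic}
Throughout, $D$ is a fundamental discriminant and $\Cl(D)$ is the class group of $\BQ(\sqrt D)$. We put $u=1$ when counting positive discriminants and $u=0$ when counting negative ones. Let $\eta_i=\prod_{j=1}^i(1-2^{-j})$. The Cohen-Lenstra measure \cite{CL} on finite abelian $2$-groups, and the law of the rank under this measure, are
\[
w_u(G)=\frac{\eta_\infty/\eta_u}{|G|^u|\Aut(G)|},\qquad
\pi_u(r)=\frac{\eta_\infty}{2^{r(r+u)}\eta_r\eta_{r+u}}.
\]
Gerth \cite{Ge84,Ge87} conjectured that $2\Cl(D)[2^\infty]$ is distributed according to $w_u$. Fouvry and Kl\"uners \cite{FK} proved that its rank, the $4$-rank of $\Cl(D)$, has law $\pi_u$. Smith \cite{Sm17,SmI,SmII} proved the full conjecture.

\subsection{Error term at the prime $2$}
Put
\[
E_\pm(G,X)=\#\{0<\pm D<X:2\Cl(D)[2^\infty]\simeq G\}-w_u(G)\cdot\frac3{\pi^2}X .
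\]
Smith's work gives $E_\pm(G,X)\ll X\exp(-c(\log\log\log X)^{1/2})$. Xu and Zhu \cite{XZ} raised the following problem, for this error term and for its analogues at odd primes.

\begin{ques}\label{Q}
Is the error $O(X^\theta)$ for some $\theta<1$? Is there an explicit asymptotic formula for it?
\end{ques}

Guided by a random matrix model and by numerical data for odd primes, they conjectured that, for every prime and every $G$, the error is asymptotic to $BX^\theta$ with $\theta>1/4$. A secondary term of this shape, with $\theta=5/6$, is known for the sum of $|\Cl(D)[3]|$ (see \cite{BTT}). We are not aware of any prime and group $G$ for which the order of magnitude of the error was known.

Our main theorem answers Question \ref{Q} at the prime $2$, for every $G$. Let
\[
Q_-(Y)=Y^2-6Y+7,\qquad Q_+(Y)=2Y^2-9Y+8 .
\]
For $0<z\le1$, put $z_p=1$ if $p\equiv1\bmod 4$ and $z_p=z$ if $p\equiv3\bmod4$, and let
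\[
C(z)=\frac{9+3z}{2^{(7+z)/2}\,\Gamma\left(\frac{1+z}2\right)}\prod_{p>2}\left(1+\frac{z_p}p\right)\left(1-\frac1p\right)^{(1+z)/2},
\]
the primes being taken in increasing order.

\begin{theorem}\label{thm:main}
Let $G$ be a finite abelian $2$-group of rank $r$, and let $\delta=2^{-2r-3}$. Then
\[
E_\pm(G,X)=B_\pm(G)\frac{X}{(\log X)^{1/4}}+O_G\left(\frac X{(\log X)^{1/4+\delta}}\right),
\]
where
\[
B_\pm(G)=\frac{C(1/2)}6\,w_u(G)\,Q_\pm(2^r).
\]
\end{theorem}

Here $C(1/2)/6\approx0.085$. The roots of $Q_\pm$ are irrational, so $B_\pm(G)$ never vanishes.

\begin{corollary}
For every $G$ and both signs, $|E_\pm(G,X)|\asymp X/(\log X)^{1/4}$ for large $X$. In particular there is no power saving, and the conjecture of \cite{XZ} fails for the groups $2\Cl(D)[2^\infty]$. For large $X$, the error $E_-(G,X)$ is negative exactly when $G$ has rank $1$ or $2$, and $E_+(G,X)$ is negative exactly when $G$ has rank $1$.
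\end{corollary}

\begin{remark}
The implied constant is ineffective, because we use Siegel's theorem. We claim no uniformity in $G$, and we prove nothing about odd primes.
\end{remark}

\subsection{R\'edei matrices and the corank Markov chain}
The corank of a uniform $n\times(n+u)$ matrix over $\BF_2$ has law $\delta_0P_u^n$, for a tridiagonal transition matrix $P_u$. Xu and Zhu \cite{XZ} showed that $P_u$ is a compact operator with simple eigenvalues $2^{-i}$, $i\ge0$. Let $\nu_i$ be the eigenvector with $\nu_iP_u=2^{-i}\nu_i$, normalized by
\begin{equation}\label{eq:spec}
\delta_0P_u^n=\sum_{i\ge0}(-1)^i2^{\binom i2}2^{-in}\nu_i .
\end{equation}
Section \ref{sec:rank} gives a formula for $\nu_i$. In particular, $\nu_0=\pi_u$ and
\begin{equation}\label{eq:nu2}
\nu_2(r)=\frac{\pi_u(r)Q_\pm(2^r)}{6\cdot2^u}.
\end{equation}
Let $A_j$ be the number of nondegenerate alternating forms on $\BF_2^{2j}$, so that $A_0=A_1=1$.

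\begin{theorem}\label{thm:rank}
For fixed $r\ge0$ and $J\ge1$,
\[
\#\{0<\pm D<X:\rk_4\Cl(D)=r\}=\sum_{j=0}^{J-1}\frac{a_j\,\nu_{2j}(r)\,X}{(\log X)^{(1-2^{-j})/2}}+O_{r,J}\left(\frac X{(\log X)^{(1-2^{-J})/2}}\right),
\]
where $a_j=2^{j(1+u)-1}A_jC(2^{-j})$.
\end{theorem}

The exponents are $0,\frac14,\frac38,\frac7{16},\dots$. Thus the eigenvectors of $P_u$ do describe the arithmetic error, but only those of even index occur in this expansion. The vector $\nu_1$, which gives the secondary term of the matrix model in \cite{XZ}, is absent.

Earlier quantitative results on $4$-ranks are upper bounds for the error. Fouvry and Kl\"uners \cite{FK} save $(\log X)^{-2^{-k}+\epsilon}$ in the $k$-th moment. Effective convergence for random R\'edei matrices is proved in \cite{KPeff,GL}, and \cite{XZ2} saves a power of $\log\log X$ in a joint distribution of $4$-ranks.

\subsection{Method and related work}
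Sections \ref{sec:box} and \ref{sec:rank} prove Theorem \ref{thm:rank}. They use boxes as in Smith \cite{Sm17}, character sums as in Kane \cite{Ka}, and moment computations in the tradition of \cite{HB,FK}. Truncated inversion of Gaussian binomial moments was applied to R\'edei matrices in \cite{XZ2}.

For Theorem \ref{thm:main} we must also equidistribute the higher $2$-power ranks, with an error smaller than the secondary term. In Section \ref{sec:coker} we write $2\Cl(D)[2^\infty]$ as the cokernel of a $2$-adic matrix of arithmetic Milnor numbers. Such matrices come from Koch's presentation \cite{Ko} and are due to Morishita and Hillman-Matei-Morishita \cite{Mo,HMM}. We lift each Frobenius element to a free group once and for all, so that a Milnor number depends only on the primes that index it. Section \ref{sec:multi} proves cancellation in multilinear sums of these numbers. Summing over cubes of discriminants to produce a Frobenius symbol is Smith's idea \cite{Sm17}. Our use of Cauchy-Schwarz is modeled on the trilinear large sieve of Koymans and Smith \cite{KS}.

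This argument breaks down for one matrix entry when the left and right kernels of the R\'edei matrix meet. Heuristically, that happens with probability of order $(\log X)^{-1/4}$, the size of the term we seek. Section \ref{sec:good} isolates these discriminants, and Section \ref{sec:equi} treats them with a reciprocity law and the vanishing of a spin symbol. These two identities, and the idea of combining them, are adapted from the work of Koymans and Pagano on the negative Pell equation \cite{KPpell}. We prove them in the form needed here.

\section{Boxes of discriminants}\label{sec:box}
Put $L=\log X$ and fix a small $\varepsilon>0$. Implied constants may depend on $\varepsilon,G,r,J$. A quantity is \emph{negligible} if it is $O(\exp(-L^c))$ for some fixed $c>0$. A sum of $\exp((\log L)^{O(1)})$ uniformly negligible terms is negligible.

For a bounded function $f\ge0$ on the primes we have the standard estimate \cite[Chapter III.3]{Te}
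\begin{equation}\label{eq:mean}
\sum_{|D|<X}\prod_{p\mid D}f(p)\ll X\exp\Big(\sum_{p<X}\frac{f(p)-1}p\Big).
\end{equation}
In particular, only $O(XL^{-1/2})$ discriminants have no prime factor $p\equiv3\bmod4$. If $D>0$ has such a factor, its genus character splits the narrow class group as $\Cl(D)\times\BZ/2\BZ$. So from now on we may, and do, let $\Cl(D)$ denote the narrow class group.

\subsection{Cells, boxes and classes}
Partition the primes below $X$ into \emph{cells}. Each prime up to $t_0=\exp(L^\varepsilon)$ is a cell by itself. The other cells, called \emph{long}, consist of the primes in $(t,(1+L^{-2})t]$, where $t=t_0(1+L^{-2})^i$. A long cell contains $\gg tL^{-3}$ primes that are $1\bmod 4$. It is \emph{large} if $\log t>L^{4\varepsilon}$. All cells that are not large are \emph{small}. We also define three \emph{blocks} of large cells, in increasing order, by
\[
\log t\in(L^{4\varepsilon},L^{1/3}],\qquad \log t\in(L^{1/3+\varepsilon},L^{2/3}],\qquad\log t\in(L^{2/3+\varepsilon},L].
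\]
The sum of $1/p$ is $O(\varepsilon\log L)$ over the small cells and $(1/3+O(\varepsilon))\log L$ over each block. Here and below, the constants in terms $O(\varepsilon)$ do not depend on $\varepsilon$.

Write $D=\prod_{v\in S}v^*$ as a product of prime discriminants, where $S$ is the set of primes dividing $D$. Let $D_2\in\{1,-4,8,-8\}$ be the factor at $2$. A \emph{box} is the set of all $D$ with a given $D_2$ whose odd primes consist of one prime from each of a given set of distinct cells. The sets $S$ for the different $D$ in a box are identified through the cells, and their elements are called \emph{positions}. Let $n=n_0+n_1$ be the number of positions, of which $n_0$ are small and $n_1$ are large.

By Page's theorem, at most one real primitive character of conductor $q_1\le\exp(L^{2\varepsilon})$ has a real zero exceeding $1-cL^{-2\varepsilon}$. By Siegel's theorem, $q_1>L$ for large $X$. We keep only the boxes in which $n\le10\log L$, every $D$ satisfies $|D|<X$, and the odd part of $q_1$ does not divide the product of the primes up to $t_0$ in $S$.

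The boxes we keep cover all but $O(X/L)$ of the $|D|<X$. Indeed, the condition on $n$ is handled by \eqref{eq:mean} with $f=2$. Discriminants with two primes in one cell, or lying in a box that crosses $X$, number $O(XL^{-2}\log L)$.

The \emph{symbols} of $D$ are the residues modulo $8$ of its odd primes, together with one Legendre symbol for each unordered pair of them. A \emph{class} is the subset of a box on which the symbols take given values. In the \emph{model} of a box, the symbols involving only small positions have their true joint distribution, and all other symbols are uniform and independent of them and of each other. By Dirichlet's theorem every assignment of symbols comes from some discriminant, so identities valid for discriminants hold in the model.

\begin{lemma}\label{lem:model}
The distribution of the symbols in a box is at negligible total variation distance from the model.
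\end{lemma}

\begin{proof}
The group of possible symbols has $2^{O(n^2)}$ characters. It suffices to show that a character involving a large position $v$ has negligible mean.

Suppose it contains the Legendre symbol of $v$ with a position in a long cell. Fix all the other primes and use Jutila's bound \cite[Lemma 3]{Ju} (see \cite[Theorem 1.9]{KS}): for coefficients bounded by $1$ and odd primes $p,p'$,
\[
\sum_{p\le t}\sum_{p'\le t'}\alpha_p\beta_{p'}\left(\frac p{p'}\right)\ll tt'(\log tt')^3\min(t,t')^{-1/4}.
\]
Otherwise, as a function of the prime at $v$, the character is a nonprincipal real Dirichlet character. Its conductor is at most $8t_0^n\le\exp(L^{2\varepsilon})$ and differs from $q_1$. By \cite[Chapter 20]{Da}, its sum over a large cell with left endpoint $t$ is $O(t\exp(-cL^{2\varepsilon}))$.
\end{proof}

\subsection{R\'edei matrices}
For distinct $v,w\in S$, define $R(v,w)\in\BF_2$ by the Kronecker symbol $(-1)^{R(v,w)}=(w^*/v)$. Put $R(v,v)=\sum_{w\ne v}R(v,w)$. The matrix $R$ depends only on the class of $D$. R\'edei's theorem says that $\rk_4\Cl(D)=\dim\ker R-1$.

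Put $e_v=1$ if $v^*<0$ and $e_v=0$ otherwise. Let $m=m(D)$ be the number of $v$ with $e_v=1$, so $D$ has sign $(-1)^m$. Quadratic reciprocity gives
\begin{equation}\label{eq:qr}
R(v,w)+R(w,v)=e_ve_w\qquad(v\neq w),
\end{equation}
except for the pairs $\{v,2\}$ when $D_2=-4$. For those pairs, $R(v,2)=e_v$ and $(-1)^{R(2,v)}=(2/v)$.

\section{Corank distribution of R\'edei matrices}\label{sec:rank}
\subsection{Moments and eigenvectors}
Let $\iota_k(r)=\prod_{i<k}(2^r-2^i)$ be the number of injections $\BF_2^k\to\BF_2^r$, and let $\qb ki$ be the number of $i$-dimensional subspaces of $\BF_2^k$. For $k\ge r$ put
\[
\gamma_{k,r}=(-1)^{k-r}2^{\binom{k-r}2}\qb kr|\GL_k(\BF_2)|^{-1}\ll_r2^{-\binom k2-k}.
\]
Then, for $K\ge r$ and every $r'\ge0$,
\begin{equation}\label{eq:inv}
\Big|\mathbf 1_{r'=r}-\sum_{k=r}^K\gamma_{k,r}\iota_k(r')\Big|\le|\gamma_{K,r}|\,\iota_K(r').
\end{equation}
This is clear for $r'\le r$. For $N=r'-r\ge1$ and $l=K-r$, the sum equals
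\[
\qb{r'}r\sum_{i\le l}(-1)^i2^{\binom i2}\qb Ni=(-1)^l2^{\binom{l+1}2}\qb{r'}r\qb{N-1}l,
\]
and $2^l\qb{N-1}l\le\qb Nl$.

We claim that
\begin{equation}\label{eq:nu}
\nu_i(r)=\sum_{k\ge r}\gamma_{k,r}2^{-uk}\qb ki .
\end{equation}
Under $\delta_0P_u^n$, the mean of $\iota_k$ is
\[
2^{-uk}\prod_{i<k}(1-2^{i-n})=2^{-uk}\sum_i(-1)^i2^{\binom i2}\qb ki2^{-in}.
\]
Inverting by \eqref{eq:inv} gives \eqref{eq:spec} with the vectors \eqref{eq:nu}, the double sum being absolutely convergent. Since $P_u$ is tridiagonal, comparing \eqref{eq:spec} for $n$ and $n+1$ as power series in $2^{-n}$ gives $\nu_iP_u=2^{-i}\nu_i$. This proves the claim.

To prove \eqref{eq:nu2}, put $a=2^{-u}$, $t=2^k$ and $Y=2^r$. Under $\pi_u$ the mean of $\iota_k$ is $a^k$. Since $Y\iota_k=\iota_{k+1}+t\iota_k$, the means of $Y\iota_k$ and $Y^2\iota_k$ are $a^k(a+t)$ and $a^k(a^2+3at+t^2)$. Now $aQ_\pm(Y)=Y^2-3(1+a)Y+2+3a+2a^2$, so the mean of $aQ_\pm(Y)\iota_k$ is
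\[
a^k(t-1)(t-2)=6a^k\qb k2 .
\]
Applying \eqref{eq:inv} and letting $K\to\infty$ gives \eqref{eq:nu2}.

\subsection{Moments in the model}
\begin{lemma}\label{lem:lin}
Let $V=\BF_2^k$, and let $x$ be a $V$-valued function on a set of $n_0$ small and $n_1\ge1$ large positions. Suppose that its values affinely span $V$, and that its values at large positions span an affine subspace of codimension $j$. Then at most $2^{\binom{k+1}2+jn_0}$ functions $z$ with values in $V^*$ satisfy
\begin{equation}\label{eq:unlinked}
(z_v+z_w)(x_v+x_w)=0\quad\text{for all large $v$ and all $w$}.
\end{equation}
If $j=0$, the solutions are $z_v=\lambda+\beta(x_v,\cdot)$, with unique $\lambda\in V^*$ and alternating form $\beta$ on $V$.
\end{lemma}

\begin{proof}
Translate $x$ and $z$ so that they vanish at one large position. This accounts for a factor $2^k$. The conditions become $z_w(x_w)=0$ for all $w$, and $z_v(x_w)=z_w(x_v)$ for large $v$. Since the $x_w$ span $V$, every linear relation among the $x_v$ with $v$ large also holds among the $z_v$.

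So for large $v$ we have $z_v=\beta(x_v,\cdot)$, where $\beta$ is bilinear on $V_1\times V$ and $V_1$ is the span of these $x_v$. The form $\beta$ is alternating on $V_1\times V_1$, so it extends to an alternating form on $V$. For small $w$, the restriction of $z_w$ to $V_1$ must be $\beta(\cdot,x_w)$, which leaves at most $2^j$ choices. Conversely, the stated functions satisfy \eqref{eq:unlinked}.
\end{proof}

\begin{proposition}\label{prop:rank}
In the model of a box, condition on the symbols involving only small positions and on all residues modulo $4$. Suppose that some prime is $3\bmod4$. Then
\[
\Prob(\rk_4=r)=\sum_{j\ge0}A_j\nu_{2j}(r)2^{-j(m-1-u)}+O_r(n2^{n_0-n_1}).
\]
Moreover $m\geq 1+u$ and $\sum_jA_j|\nu_{2j}(r)|<\infty$.
\end{proposition}

\begin{proof}
The inequality for $m$ holds because $m\ge1$ and $D$ has sign $(-1)^m$. There are $A_j\qb k{2j}$ alternating forms of rank $2j$ on $\BF_2^k$, and $2^{\binom k2}$ in all. Together with \eqref{eq:nu}, this gives the convergence. Put $d=n_1-n_0$. We may assume $d\ge r+2$.

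Let $k\le d-2$ and $V=\BF_2^k$. The number of affinely spanning $x:S\to V$ with $Rx=0$ is $2^k\iota_k(\rk_4)$. For any $x$,
\begin{equation}\label{eq:fourier}
\Prob(Rx=0)=2^{-kn}\sum_{z:S\to V^*}\BE\,(-1)^{\sum_{v\ne w}R(v,w)z_v(x_v+x_w)}.
\end{equation}
If $D_2\ne-4$, then by \eqref{eq:qr} only the solutions of \eqref{eq:unlinked} contribute.

If $D_2=-4$, we need \eqref{eq:unlinked} on the odd positions, and $z_2(x_2+x_v)=0$ for large $v$. In this case we may assume that $x$ affinely spans $V$ already on the odd positions. Otherwise $Rx=0$ would force column $2$ of $R$ to vanish, whereas some prime is $3\bmod4$. With $j$ as in Lemma \ref{lem:lin}, there are at most $2^j$ choices for $z_2$, and $z_2=0$ if $j=0$. So the count of Lemma \ref{lem:lin} applies in both cases.

At most $2^{j(k+1)+kn-jn_1}$ functions $x$ have a given $j$. Hence the $x$ with $j\ge1$ contribute to $2^k\BE\,\iota_k$ at most
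\[
2^{\binom{k+1}2}\sum_{j\ge1}2^{-j(d-k-1)}\ll2^{\binom{k+1}2+k-d}.
\]
For $j=0$ and the solution $z$ given by $(\lambda,\beta)$, the exponent in \eqref{eq:fourier} is not random. In both cases it is
\[
\sum_{\{v,w\}}e_ve_w\big(\lambda(x_v+x_w)+\beta(x_v,x_w)\big)
=(m-1)\lambda\Big(\sum_ve_vx_v\Big)+\sum_{i<i'}\beta_{ii'}\,\omega(x^i,x^{i'}).
\]
Here $x^1,\dots,x^k$ are the coordinates of $x$, and $\omega(y,y')=\sum_{v\ne w}e_ve_wy_vy'_w$. We sum the corresponding sign over all $x:S\to V$. The added terms contribute $O(2^{\binom{k+1}2+k-n_1})$.

If $m$ is odd, then $\lambda$ does not appear and the alternating form $\omega$ has rank $m-1$. If $m$ is even, the sum over $\lambda$ restricts each $x^i$ to the hyperplane $\sum e_vy_v=0$, on which $\omega$ has rank $m-2$. So the relevant rank is $m-1-u$, and the mean of $(-1)^{\omega(y,y')}$ is $2^{-(m-1-u)}$. Putting $\beta$ in standard form, we obtain
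\[
\BE\,\iota_k(\rk_4)=2^{-uk}\sum_jA_j\qb k{2j}2^{-j(m-1-u)}+O\big(2^{\binom k2+k-d}\big),
\]
with an absolute implied constant.

Apply \eqref{eq:inv} with $K=d-2$. Each error term contributes $O_r(2^{-d})$. The main term above is at most $2^{\binom k2}$, so the truncation and the tail $k>K$ also contribute $O_r(2^{-d})$. Now use \eqref{eq:nu}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Sum Proposition \ref{prop:rank} over the boxes, using Lemma \ref{lem:model}. By \eqref{eq:mean}, the errors add up to $O(XL^{-1/2+O(\varepsilon)})$. So the count in the theorem is
\[
\sum_{j<J}A_j\nu_{2j}(r)2^{j(1+u)}\sum_{0<\pm D<X}2^{-jm(D)}+O\Big(\sum_{|D|<X}2^{-Jm(D)}+XL^{-1/2+O(\varepsilon)}\Big).
\]
For $-1\le z\le1$, and including $D=1$, we have
\[
\sum_D\frac{z^{m(D)}}{|D|^s}=\Big(1+\frac z{4^s}+\frac{1+z}{8^s}\Big)\prod_{p>2}\Big(1+\frac{z_p}{p^s}\Big).
\]
This is $\zeta(s)^{(1+z)/2}L(s,\chi_{-4})^{(1-z)/2}$ times an Euler product that converges absolutely for $\Re s>1/2$. The sign of $D$ is detected by $\frac12(z^{m}\pm(-z)^{m})$. The Selberg-Delange method \cite[Chapter II.5]{Te} therefore gives, for $0<z\le1$,
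\[
\sum_{0<\pm D<X}z^{m(D)}=\tfrac12C(z)XL^{(z-1)/2}+O(XL^{-1/2}).
\]
Take $z=2^{-j}$, and take $\varepsilon$ small in terms of $J$.
\end{proof}

\section{Kernels of R\'edei matrices}\label{sec:good}
From now on $G$ has rank $r\ge1$ and exponent $2^h$. We consider classes of the given sign and of $4$-rank $r$.

\subsection{Types}
For a rational square class $a$, let $\ord_v(a)\in\{0,1\}$ be the parity of its valuation at $v$. Put $\ord_\infty(a)=1$ if $a<0$, and $0$ otherwise. Hilbert symbols are written additively.

Let $S^+=S$ if $D<0$, and $S^+=S\cup\{\infty\}$ if $D>0$. In the second case, add to $R$ the row $R(\infty,w)=e_w$. We identify a row vector $(a_v)_{v\in S^+}$ with the square class $a$ supported on $S^+$ that has $\ord_v(a)=a_v$. We identify a column vector $(x_w)_{w\in S}$ with the discriminant $b=\prod (w^*)^{x_w}$. The product formula and the definition of $R$ give
\begin{equation}\label{eq:hilb}
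(aR)_w=(a,D)_w\quad(w\in S),\qquad (Rb)_v=(b,-D)_v\quad(v\in S^+,\ v\ne2).
\end{equation}

Let $\fA$ and $\fB$ be the left and right kernels of $R$. They contain $-D$ and $D$ respectively. In particular the added row is a sum of other rows, so $\dim\fB=r+1$ and $\dim\fA=r+u+1$.

Let $\fE=\fA\cap\fB$, as a group of square classes. By \eqref{eq:hilb} and the product formula, an element $b\in\fE$ has $(b,D)_v=(b,-D)_v=0$ at every place. So $(b,-1)_v=0$ at every place. Hence $b$ is positive and has no prime factor $3\bmod4$.

Let $T$ be the affine space of linear forms $t$ on $\fA\times\fB$ with $t(-D,1)=t(1,D)=1$. It has dimension $2r+u$. The \emph{type} of an odd position $v$ is the point $t_v\in T$ given by $t_v(a,b)=\ord_v(ab)$. All types lie in
\[
H=\{t\in T:t(b,b)=0\text{ for all }b\in\fE\}.
\]
The types of primes that are $3\bmod4$ lie in $H_0=\{t\in H:t(1,b)=0\text{ for all }b\in\fE\}$.

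\begin{definition}
A class is good if some prime is $3\bmod4$ and one of the following holds.
\begin{enumerate}
\item[(G0)] There are two blocks in each of which more than half of the points of $T$ occur as the type of more than $h$ positions.
\item[(G1)] We have $|\fE|=2$, and in each block every point of $H$ is the type of more than $h$ positions whose primes are $1\bmod4$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:good}
If $\varepsilon$ is small enough in terms of $r$, the classes of $4$-rank $r$ that are not good contain $O(XL^{-1/4-\delta})$ discriminants in total.
\end{proposition}

\begin{proof}
We bound probabilities in the model, and then sum over boxes by Lemma \ref{lem:model} and \eqref{eq:mean}. We may assume that some prime is $3\bmod4$. We may also assume $n_1\ge1$, since the bounds below are trivial otherwise.

We use the following consequence of Lemma \ref{lem:lin}, applied to the large positions alone, and of Fourier inversion. Let vectors $t_v$, for $v$ large, span an affine space of dimension $k$. Condition on all symbols except the Legendre symbols between large positions. Then for any given $c_v$,
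\begin{equation}\label{eq:prob}
\Prob\Big(\sum_{w\text{ large}}R(v,w)(t_v+t_w)=c_v\text{ for all large }v\Big)\le2^{\binom{k+1}2-kn_1}.
\end{equation}
By \eqref{eq:qr}, the equations $(aR)_v=0$ and $(Rb)_v=0$ at large $v$ are of this form.

\emph{Step 1.} Suppose that for some $(a,b)\in\fA\times\fB$ the square class $g=ab$ has no large prime factor and is not $\pm1$. There are at most $2^{n_0+1}$ choices for $g$. Fix $g$ and the vector $x$ of $b$.

For large $v$, \eqref{eq:hilb} gives $(g,D)_v=(b,-1)_v$. That is, $(-1)^{x_v}g$ is a square modulo $v$. These conditions have probability $2^{-n_1}$, and they involve no Legendre symbol between large positions. Given them, \eqref{eq:prob} shows that $Rx=0$ has probability at most $2^{1-n_1}$, unless $x$ is constant on the large positions. Summing over $g$ and $x$ gives probability $O(4^{n_0}2^{-n_1})$. These classes therefore contain $O(XL^{-1/2+O(\varepsilon)})$ discriminants, and we discard them.

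\emph{Step 2.} In the remaining classes, the pairs $(a,b)$ killed by all large types are those with $ab=\pm1$. They are generated by $(-D,D)$ and the pairs $(b,b)$ with $b\in\fE$. Hence the large types affinely span $H$.

If $1\ne b\in\fE$, then $t(1,b)$ is not constant on $H$. Otherwise $(1,b)$ or $(1,bD)$ would be killed by all large types, giving $b\in\{-1,D,-D\}$. This is impossible, since $b$ is positive with no prime factor $3\bmod4$. So $H_0$ has codimension $j=\dim\fE$ in $H$.

Choose bases of $\fA$ and $\fB$ beginning with $-D$ and $D$. This identifies $T$ with $\BF_2^{2r+u}$, and leaves $O(1)$ possibilities for $(H,H_0)$. The other basis vectors are determined by the large types and by $O_r(n_0+1)$ further bits. For each large $v$, the pair $(t_v,e_v)$ lies in
\[
\Omega=(H\times\{0\})\cup(H_0\times\{1\}),\qquad\frac{|\Omega|}{2|H|}=\frac{1+2^{-j}}2 .
\]
A given sequence $(e_v)$ has probability $2^{-n_1}$. By \eqref{eq:prob}, the kernel equations then hold with probability $O(|H|^{-n_1})$. So each sequence $(t_v,e_v)$ contributes at most $2^{O_r(n_0+1)}(2|H|)^{-n_1}$.

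\emph{Step 3.} We count the sequences that can occur in a class that is not good. The following probability bounds omit a factor $n^{O(1)}2^{O_r(n_0+1)}$.
\begin{itemize}
\item If $j\ge2$, the bound is $(5/8)^{n_1}$. This gives $O(XL^{-3/8+O_r(\varepsilon)})$ discriminants.
\item If $j=0$, then (G0) fails. In each of some two blocks, all but $O(1)$ positions have types in a set of at most half the points of $T=H$. The bound is $2^{-n'}$, where $n'$ counts the positions in these two blocks. This gives $O(XL^{-1/3+O_r(\varepsilon)})$.
\item If $j=1$, then (G1) fails. Some point of $\Omega$ occurs at most $h$ times in some block, with $n'$ positions say. Since $2|H|=2^{2r+u}$, the bound is $(3/4)^{n_1-n'}(3/4-2^{-2r-u})^{n'}$. This gives $O(XL^{-1/4-2^{-2r-u}/3+O_r(\varepsilon)})$.
\end{itemize}
Finally, $\delta<2^{-2r-u}/3\le1/12$.
\end{proof}

\subsection{Choice of variable primes}
For an odd position $\ell$, let $\fA_\ell$ and $\fB_\ell$ consist of the kernel vectors that vanish at $\ell$. They have dimensions $r+u$ and $r$. We view $c\in\fA_\ell\otimes\fB_\ell$ as a function $c(v,w)$ on $S^+\times S$. A position other than $\ell$ is \emph{neutral} if all vectors of $\fA_\ell$ and $\fB_\ell$ vanish there.

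\begin{lemma}\label{lem:choice}
A good class has an odd position $\ell$ with the following property. For every nonzero $c\in\fA_\ell\otimes\fB_\ell$ and $1\le s\le h$, there are distinct neutral positions $p_1,\dots,p_s$ in one block, and a position $q$ in a later block, such that one of the following holds.
\begin{enumerate}
\item[(I)] Some position $p_0$ in the earlier block has $c(q,p_0)=1$ and $c(p_0,q)=0$.
\item[(II)] We have $c=(-b')\otimes b'$, where $\fE=\{1,b\}$ and $b'=D/b$. Moreover $q\mid b'$, and the primes at $p_1,\dots,p_s,q$ are $1\bmod4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restriction identifies $T$ with $\fA_\ell^*\times\fB_\ell^*$ and sends $t_\ell$ to $0$. Write types as $(z,x)$. Then $c$ is a bilinear form in $z$ and $x$, and $c(v,w)=c(z_v,x_w)$.

Assume (G0), and let $T_1,T_2$ be the sets of types that occur more than $h$ times in the earlier and the later block. The set $T_1$ contains more than half of some fibre of the restriction map from $T$ to $\fA^*$. Choose $\ell$ in the earlier block with its type in $T_1$ and in this fibre. Then the $x$ with $(0,x)\in T_1$ span $\fB_\ell^*$, and the $z'$ with $(z',x')\in T_2$ span $\fA_\ell^*$. So some such pair has $c(z',x)=1$. As $c(0,x')=0$, we get (I).

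Assume (G1), with $\fE=\{1,b\}$. Since $b\ne\pm D$, some $t\in H$ has $t(1,b)=1$. So we can choose $\ell\mid b$ in the first block. Then $-b'$ and $b'$ are nonzero vectors in $\fA_\ell$ and $\fB_\ell$. Take them as first basis vectors, so that $H=\{z_1=x_1\}$.

If $c(z',x)\ne c(z,x')$ for some $(z,x),(z',x')\in H$, we get (I) by ordering these two points suitably. Otherwise, taking $z=0$ shows that $c(\cdot,x)=0$ whenever $x_1=0$. Likewise $c(z,\cdot)=0$ whenever $z_1=0$. Hence $c=z_1x_1$, and (G1) supplies the positions for (II).
\end{proof}

\section{Class groups as cokernels}\label{sec:coker}
\subsection{Milnor numbers}
Let $\cG$ be the maximal pro-$2$ quotient of the absolute Galois group of $\BQ$, and let $\cG_v$ be the same group for $\BQ_v$. Fix decomposition maps $\cG_v\to\cG$. Let $\chi_a:\cG\to\BF_2$ be the character of $\BQ(\sqrt a)$. Let $\xi_v$ be the unramified quadratic character of $\cG_v$, or the sign character if $v=\infty$. With local invariants taken in $\BF_2$, the class $\chi_a\cup\xi_v$ has invariant $\ord_v(a)$.

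We recall the local groups from \cite{Ko}. For odd $p$, the group $\cG_p$ is generated by an inertia generator $\tau_p$ and any Frobenius lift $y_p$, with the single relation $y_p\tau_py_p^{-1}\tau_p^{-p}=1$. The group $\cG_\infty$ is $\langle y_\infty\mid y_\infty^2\rangle$. The group $\cG_2$ is minimally generated by a Frobenius lift $y_2$ and two elements $\tau_2,\tau_{2'}$ that normally generate inertia. If $D_2\ne1$, we arrange that $\chi_{D_2}(\tau_2)=1$ and $\chi_{D_2}(\tau_{2'})=0$.

Call $2'$ and the primes \emph{letters}. Let $\cF$ be the free pro-$2$ group on generators $\tau_t$, indexed by the letters and converging to $1$. Factorization into prime discriminants shows that $\cF\to\cG$ induces a bijection on quadratic characters. Hence it is surjective. We lift each $y_v$ to $\cF$ and keep its name.

A homomorphism $\rho$ from $\cF$ to a finite $2$-group is \emph{compatible at $v$} if its values on the local generators extend to a homomorphism on $\cG_v$. This holds if $v$ is finite and $\rho$ kills the inertia generators. It also holds if these values lie in an elementary abelian subgroup. The next lemma is a form of Koch's presentation.

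\begin{lemma}\label{lem:koch}
If $\rho$ is compatible at all places with at most one exception, then it factors through $\cG$.
\end{lemma}

\begin{proof}
By induction, $\rho$ modulo a central subgroup of order $2$ factors through $\cG$. The obstruction to lifting this quotient lies in $\mathrm{Br}(\BQ)[2]$. At most one of its local invariants is nonzero, so it vanishes. A lift differs from $\rho$ by a quadratic character of $\cF$, and such a character factors through $\cG$.
\end{proof}

For a word $I=t_1\cdots t_k$, the \emph{Milnor number} $\mu(I;v)\in\BZ_2$ is the coefficient of $X_{t_1}\cdots X_{t_k}$ in the image of $y_v$ under the Magnus expansion $\tau_t\mapsto1+X_t$. It depends only on $I$ and $v$. Modulo $2$ we also allow a letter $-1$, which stands for the sum over the $t\in\{2,2'\}$ with $\chi_{-1}(\tau_t)=1$. Every estimate below is uniform in the choice of the $y_v$.

When working in a fixed class, we choose $y_p$, for each $p$ in the cell of a position $v$, so that $\chi_{p^*}(y_p)=R(v,v)$. This is possible because $y_p$ may be replaced by $y_p\tau_p$. Then $\chi_D(y_v)=0$ for every $D$ in the class and every $v\in S^+$.

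\subsection{The $2$-adic R\'edei matrix}
For $v\in S^+$ and $w\in S$, define
\begin{equation}\label{eq:M}
M(v,w)=\sum_{j\ge0}(-2)^j\sum_{I\in S^j}\mu(Iw;v)\in\BZ_2 .
\end{equation}
Then $M\equiv R\bmod2$. For an odd position $\ell$, let $M_\ell$ be $M$ with row $\ell$ and column $\ell$ deleted.

\begin{proposition}\label{prop:coker}
We have $2\Cl(D)[2^\infty]\simeq\coker M_\ell^\T$.
\end{proposition}

\begin{proof}
Let $N=\BQ_2/\BZ_2$ and $K=\BQ(\sqrt D)$. The narrow Hilbert class field of $K$ is generalized dihedral over $\BQ$. So the characters of $\Cl(D)$ with values in $N$ correspond, additively in $\psi$, to the homomorphisms $\rho=(\psi,(-1)^{\chi_D}):\cG\to N\rtimes\{\pm1\}$ that are unramified at the finite places of $K$ and satisfy $\psi(\tau_\ell)=0$.

On $\cF$, such a homomorphism equals $\rho_x$ for a unique $x\in N^S$ with $x_\ell=0$. Here $\rho_x(\tau_w)=(x_w,-1)$ for $w\in S$, and $\rho_x$ kills the other generators. Substituting $X_w\mapsto\left(\begin{smallmatrix}-2&x_w\\0&0\end{smallmatrix}\right)$ in the Magnus expansion gives
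\[
\rho_x(y_v)=((Mx)_v,1)\qquad(v\in S^+).
\]
If $\rho_x$ comes from a character of $\Cl(D)$, then $2Mx=0$. Indeed, for finite $v$ the element $\rho_x(y_v)$ normalizes the inertia image $\{1,(x_v,-1)\}$, and for $v=\infty$ its square is trivial.

Conversely, suppose $2(Mx)_v=0$ for all $v\in S^+\setminus\{\ell\}$. At these places the local generators map into an elementary abelian group. If $D<0$, then $\rho_x(y_\infty)$ is a reflection. At the finite places outside $S$, the inertia generators are killed. By Lemma \ref{lem:koch}, $\rho_x$ factors through $\cG$. Each inertia image is trivial or generated by one reflection, so $\rho_x$ is unramified over $K$.

Hence the dual of $\Cl(D)[2^\infty]$ is the kernel of $2M_\ell$ on $N^{n-1}$. As $N$ is divisible, twice this group is the kernel of $M_\ell$, whose dual is $\coker M_\ell^\T$.
\end{proof}

\section{Multilinear sums of Milnor numbers}\label{sec:multi}
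\subsection{Box norms}
Consider functions of $k\ge2$ variables, each ranging over a finite set. A \emph{cube} is a choice of two values $p_i,p_i'$ for each variable. It has $2^k$ vertices, and it is \emph{degenerate} if some $p_i=p_i'$. For an $\BF_2$-valued function $F$, let $\partial F$ be its sum over the vertices. This is zero on degenerate cubes. If $F$ depends only on the variables in a set $U$, let $\partial_UF$ be its sum over the $2^{|U|}$ choices of those variables.

The box norm of a real function $f$ is given by $\|f\|^{2^k}=\BE_{\rm cubes}\prod_{\rm vertices}f$. Call a real function \emph{split} if it is a product of functions bounded by $1$, each of which omits some variable. The box norm satisfies the triangle inequality, and for $|f|\le1$,
\begin{equation}\label{eq:box}
\|f\|^{2^k}\le\sup_{g\text{ split}}|\BE fg|\le\|f\| .
\end{equation}
The first inequality follows by fixing the $p_i'$. For the other two facts see \cite[Appendix B]{GT}.

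\begin{lemma}\label{lem:cs}
Let $F_1,\dots,F_N$ be $\BF_2$-valued functions, where $F_j$ depends only on a nonempty set $U_j$ of variables. For every real $f$,
\[
\|f\|^{2^k}\le2^N\,\BE_{\rm cubes}\Big(\mathbf 1[\partial_{U_j}F_j=0\text{ for all }j]\prod_{\rm vertices}f\Big).
\]
\end{lemma}

\begin{proof}
For $i=1,\dots,k$ in turn, we insert the $N_i$ conditions with $\max U_j=i$. Fix all pairs but the $i$-th. The conditions already inserted do not involve that pair. The product over the vertices has the form $g(p_i)g(p_i')$. The new conditions say that $p_i$ and $p_i'$ lie in the same part of a partition with at most $2^{N_i}$ parts. By Cauchy-Schwarz, $(\sum g)^2\le2^{N_i}\sum_{\rm parts}(\sum_{\rm part}g)^2$.
\end{proof}

\subsection{The multilinear estimate}
For a permutation $\pi$ of $\{1,\dots,s\}$, write $p_\pi$ for the word $p_{\pi(1)}\cdots p_{\pi(s)}$.

\begin{proposition}\label{prop:multi}
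Fix $s$. Let the variables $p_i$ range over distinct cells of one block, and let $q$ range over a cell of a later block. Consider either of the following cases.
\begin{enumerate}
\item[(i)] We have $s\ge1$, the variables are $p_0,\dots,p_s,q$, and $\Phi=\sum_\pi\mu(p_\pi p_0;q)$.
\item[(ii)] We have $s\ge2$, the variables are $p_1,\dots,p_s,q$, all restricted to be $1\bmod4$, and
\[
\Phi=\sum_\pi\mu((-1)p_\pi;q)+\sum_\pi c_\pi\mu(p_\pi;q)
\]
for some constants $c_\pi\in\BF_2$.
\end{enumerate}
Then $\BE(-1)^\Phi g$ is negligible, uniformly for split $g$.
\end{proposition}

\begin{proof}
In case (ii), let $p_0$ denote the letter $-1$. Let $k$ be the number of variables other than $q$. Write $g=fg'$, where $f$ does not depend on $q$, $|f|\le1$, and $g'$ is split for each fixed $q$.

Consider the values $\mu(I;v)\bmod2$, where $I$ is a word in $p_0,\dots,p_s$ without repetition, and $v$ is $\infty$ or a variable other than $q$. After cutting $f$ into $O(1)$ pieces, we may assume that these values are constant on the support of $f$.

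For each $q$, apply \eqref{eq:box} and Lemma \ref{lem:cs} to $(-1)^\Phi f$ as a function of the other variables. For the $F_j$ take the $\mu(I;q)\bmod 2$, where $I$ is as above, has length at most $s$, and contains a variable. H\"older's inequality gives
\begin{equation}\label{eq:holder}
|\BE(-1)^\Phi g|^{2^k}\ll\BE_{\rm cubes}\Big(\prod_{\rm vertices}|f|\Big)\Big|\BE_q\,\mathbf 1[\partial_{U_j}F_j=0\text{ for all }j](-1)^{\partial\Phi}\Big| .
\end{equation}
Degenerate cubes contribute a negligible amount. Fix a nondegenerate cube in the support of $f$. We show that the mean over $q$ is a Chebotarev sum.

Let $\cA$ be the quotient of $\BF_2\langle x_0,\dots,x_s\rangle$ by all words with a repeated letter. Let $\cA_\tp$ be the span of the words of full length. Then $\cA^\times$ is a finite $2$-group, and $1+\cA_\tp$ is central in it. Put $\kappa_i=\chi_{p_i^*}+\chi_{p_i'^*}$, except that $\kappa_0=\chi_{-1}$ in case (ii). Define $\rho:\cF\to\cA^\times$ by
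\begin{equation}\label{eq:rho}
\rho(\tau_t)=1+\sum_i\kappa_i(\tau_t)x_i .
\end{equation}
The coefficient in $\rho(y_v)$ of the word corresponding to $I$ is $\partial_U\mu(I;v)$, where $U$ is the set of variables in $I$ and $v$ is held fixed.

Let $v\in\{p_i,p_i'\}$. For a word that omits $x_i$ and contains a variable, this coefficient is a sum of an even number of equal terms. In case (ii), the coefficient of $x_0$ is $\chi_{-1}(y_v)=0$. So $\rho(y_v)$ is $1$ modulo the ideal $(x_i)$, and it commutes with the involution $\rho(\tau_v)=1+x_i$. Thus $\rho$ is compatible at $v$. In the same way, $\rho(y_\infty)$ is $1$ or $1+x_0$. Hence $\rho$ is compatible at every place other than $2$, and it factors through $\cG$.

Let $W=\rho(\cG)\cap(1+\cA_\tp)$. Let $\lambda:W\to\BF_2$ be the sum of the coefficients of the words ending in $x_0$ in case (i), and of those beginning with $x_0$ in case (ii). The summand in \eqref{eq:holder} is
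\[
\mathbf 1[\rho(y_q)\in W]\,(-1)^{\lambda(\rho(y_q))}.
\]
In case (ii) this vanishes for $q\equiv3\bmod4$, so we may sum over the whole cell. The iterated commutator of $1+x_0,\dots,1+x_s$ is $1+[\cdots[[x_0,x_1],x_2],\dots,x_s]\in W$. Exactly one of its words begins with $x_0$, and exactly one ends in $x_0$. So $\lambda$ takes the value $1$ on it.

Let $K_1\subset K_0$ be the fields fixed by $W$ and $\ker\lambda$. They are Galois over $\BQ$, and $K_0/K_1$ is quadratic, with Hecke character $\psi$ say. Its Galois group is generated by a commutator, so every quadratic subfield of $K_0$ lies in $K_1$. Up to the factor $[K_1:\BQ]$, our sum is the sum of $\psi$ over the degree one primes of $K_1$ above the cell of $q$.

Let $\Delta$ be the absolute discriminant of $K_0$, and let $t$ be the left endpoint of that cell. The field $K_0$ has bounded degree and is unramified at finite primes other than $2,p_i,p_i'$. Since $q$ lies in a later block, $\log\Delta\ll L^{-\varepsilon}\log t$. By \cite[Theorems 5.13 and 5.35]{IK},
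\[
\sum_{N\mathfrak q\le x}\psi(\mathfrak q)\log N\mathfrak q\ll x^\beta+x(\log x\Delta)^4\exp\Big(-\frac{c\log x}{\sqrt{\log x}+\log\Delta}\Big),
\]
where $\beta$ is a possible real zero of $L(s,\psi)$.

By Stark \cite[Lemma 3 and Theorem 3]{St}, a zero $\beta>1-1/(4\log\Delta)$ of $\zeta_{K_0}$ is simple, and there is a subfield of degree at most $2$ such that $\zeta_F(\beta)=0$ for every $F\subset K_0$ containing it. So such a $\beta$ is a zero of $\zeta_{K_1}$, and it is not a zero of $L(s,\psi)=\zeta_{K_0}/\zeta_{K_1}$. By partial summation, the mean over $q$ in \eqref{eq:holder} is negligible.
\end{proof}

\section{Cokernel distribution in a good class}\label{sec:equi}
Fix a good class $\mathcal C$ in a box $\mathcal B$, and take $\ell$ from Lemma \ref{lem:choice}. The left and right kernels of $M_\ell$ modulo $2$ are $\fA_\ell$ and $\fB_\ell$. Lift bases of them to vectors with entries $0$ and $1$, and complete these to bases over $\BZ_2$, independently of $D\in\mathcal C$. In these bases,
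\[
M_\ell=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},
\]
where $M_{22}$ pairs the lifted kernel vectors, $M_{11}$ is invertible, and the other three blocks are even. Put
\[
Z=M_{22}-M_{21}M_{11}^{-1}M_{12}\in2\Mat_{(r+u)\times r}(\BZ_2).
\]
By Proposition \ref{prop:coker}, $2\Cl(D)[2^\infty]\simeq\coker Z^\T$.

\begin{proposition}\label{prop:equi}
Let $1\le s\le h$, and let $\tilde c$ be an integer $(r+u)\times r$ matrix that is nonzero modulo $2$. Write $\langle\tilde c,Z\rangle=\sum\tilde c_{ij}Z_{ij}$. Then
\[
\frac1{|\mathcal B|}\sum_{D\in\mathcal C}\exp\left(2\pi i\frac{\langle\tilde c,Z\rangle}{2^{s+1}}\right)
\]
is negligible.
\end{proposition}

The proof occupies the next three subsections. The matrix $\tilde c$ reduces to a nonzero $c\in\fA_\ell\otimes\fB_\ell$. Take the positions given by Lemma \ref{lem:choice} as variables, and fix the primes at all other positions. In case (II), restrict the variables to primes that are $1\bmod4$.

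We use two observations. First, since $M_{12}$ and $M_{21}$ are even,
\begin{equation}\label{eq:schur}
M_{21}M_{11}^{-1}M_{12}\bmod2^{s+1}\ \text{ is determined by }\ M\bmod2^s .
\end{equation}
Second,
\begin{equation}\label{eq:lin}
\langle\tilde c,M_{22}\rangle=\sum_{v,w}\tilde c(v,w)M(v,w),
\end{equation}
where the integers $\tilde c(v,w)$ reduce to $c(v,w)$, and are exactly zero if $v$ or $w$ is neutral.

Define the \emph{colour} of a tuple of variable primes to be the following list, indexed by positions. It consists of all $\mu(I;v)\bmod2^{s+1}$, where $I$ is a word of length at most $s+1$ in $S\cup\{2,2'\}$, where $v\in S\cup\{2,\infty\}$, and where some variable occurs neither in $I$ nor as $v$. There are $\exp((\log L)^{O(1)})$ colours, and the indicator function of each colour is split. If there are at least three variables, the colour determines the class. It is then enough to treat one colour contained in $\mathcal C$.

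\subsection{Generic case}
Assume (I), so that there are $s+2$ variables. In \eqref{eq:M}, a term with $j<s$ omits a variable, and a term with $j>s$ vanishes modulo $2^{s+1}$. A term with $j=s$ is determined by the colour unless $Iwv$ is a permutation of the variables. By \eqref{eq:schur}, \eqref{eq:lin} and (I), on each colour we have
\[
\langle\tilde c,Z\rangle\equiv\text{constant}+2^s\sum_\pi\mu(p_\pi p_0;q)\pmod{2^{s+1}}.
\]
Proposition \ref{prop:multi}(i) completes this case.

\subsection{Diagonal case with $s=1$}
Assume (II) with $s=1$. Let $x\in\{0,1\}^S$ be the vector of $b'$, and put $\varphi_v=(Mx)_v/2\bmod2$. Since $Z\equiv M_{22}\bmod4$ and $M_{22}$ is even,
\[
\langle\tilde c,Z\rangle\equiv2F\pmod 4,\qquad F=\sum_{v\in S^+}\ord_v(-b')\varphi_v .
\]
It is classical that $(-1)^F$ is a quartic residue symbol. We include the argument.

By the proof of Proposition \ref{prop:coker}, $\rho=\rho_{x/4}$ defines a character of $\Cl(D)$, whose value on $y_v$ is $\varphi_v/2$. Artin reciprocity for the element $\sqrt D$ gives $\sum_{v\in S^+}\ord_v(-D)\varphi_v=0$. Hence $F=\sum_{v\mid b}\varphi_v$.

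Write $\rho=(\frac14,-1)^{\chi_{b'}}(0,-1)^{\chi_b}(\frac12,1)^\varphi$. The cochain $\varphi$ satisfies $d\varphi=\chi_b\cup\chi_{b'}$. For each prime $w\mid b$, choose a character $\theta_w:\cG\to\BZ/4\BZ$ lifting $\chi_{w^*}$, of conductor $w$, or $16$ if $w=2$. These exist because $w^*>0$. Write $\sum_w\theta_w=\chi_b+2\theta$, with $\chi_b$ and $\theta$ valued in $\{0,1\}$. Then $d\theta=\chi_b\cup\chi_b$, so
\[
\theta\cup\chi_{b'}+\chi_b\cup\varphi
\]
is a $2$-cocycle.

At $v\mid b$, the character $\chi_{b'}$ is locally trivial and $\varphi=\varphi_v\xi_v$, so the invariant is $\varphi_v$. At $v\mid b'$ and at $\infty$, the character $\chi_b$ is locally trivial and $\theta=\theta(y_v)\xi_v$, so the invariant is $\ord_v(b')\theta(y_v)$. Elsewhere the cocycle is unramified. The invariants sum to zero, which gives
\[
2F\equiv\sum_v\ord_v(b')\sum_{w\mid b}\theta_w(y_v)\pmod4 .
\]
Only $\theta_{p_1}(y_q)$ involves both variables. So $(-1)^F=\alpha(p_1)\beta(q)\psi_{p_1}(q)$, where $|\alpha|=|\beta|=1$ and $\psi_p$ is a quartic character modulo $p$.

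Membership in $\mathcal C$ is detected by separate conditions on $p_1$ and $q$, and by a factor $(1\pm\psi_{p_1}(q)^2)/2$. It remains to bound means of $\alpha(p)\beta(q)\psi_p(q)^{\pm1}$ with $|\alpha|,|\beta|\le1$. Let $t<t'$ be the left endpoints of the two cells. Apply Cauchy-Schwarz in $q$, and extend $q$ to all integers up to $2t'$. For $p\ne p'$, the character $\psi_p\overline{\psi_{p'}}$ is nonprincipal, so its sums are $O(t^2)$. The square of the mean is therefore $O(L^6/t+L^3t^2/t')$, which is negligible.

\subsection{Diagonal case with $s\ge2$}
Assume (II) with $s\ge2$, and put $p_{s+1}=q$. Let $\Theta$ be the list of the $\mu(I;v)\bmod2$ for which $Iv$ is a permutation of the $s+1$ variables. It takes $O(1)$ values. The colour and $\Theta$ together determine $M\bmod2^s$.

In \eqref{eq:lin}, neither $v$ nor $w$ is among $p_1,\dots,p_s$. So, modulo $2^{s+1}$, a term of \eqref{eq:M} occurring there is determined by the colour unless $I$ is a permutation of $p_1,\dots,p_s$. When the colour and $\Theta$ are fixed, we thus have
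\begin{equation}\label{eq:Psi}
\langle\tilde c,Z\rangle\equiv\text{constant}+2^s\Psi\pmod{2^{s+1}},\qquad
\Psi=\sum_{v\in S^+}\ord_v(-b')\sum_{w\mid b'}\sum_\pi\mu(p_\pi w;v).
\end{equation}
The term $v=w=q$ is a spin symbol, which Proposition \ref{prop:multi} does not cover. The next lemma removes it.

\begin{lemma}\label{lem:spin}
Fix $q$, and take a cube in $p_1,\dots,p_s$ that lies in $\mathcal C$ and on which the colour and $\Theta$ are constant. Then
\[
\partial\Psi=\partial\sum_{w\mid b'}\sum_\pi\mu(p_\pi w;\infty).
\]
\end{lemma}

\begin{proof}
We may assume that the cube is nondegenerate. Note that $b'$ is constant on it. Let $\Gamma=\langle g_1,\dots,g_s\rangle\simeq\BF_2^s$ and $\Lambda=\BF_2[\Gamma]$. Define $\rho=(\beta,\gamma):\cF\to\Lambda\rtimes\Gamma$ by
\[
\tau_{p_i},\tau_{p_i'}\mapsto(0,g_i),\qquad\tau_w\mapsto(1,1)\quad(w\mid b'),
\]
with the other generators killed. The Magnus expansion gives $\beta=\sum_U\beta_U\prod_{i\in U}(g_i-1)$, with $U$ running over the subsets of $\{1,\dots,s\}$. Here $\beta_\emptyset=\chi_{b'}$ and
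\[
\beta_U(y_v)=\partial_U\sum_{w\mid b'}\sum_I\mu(Iw;v),
\]
where $I$ runs over the orderings of the $p_i$ with $i\in U$. Let $\varphi_v$ be this value for $U=\{1,\dots,s\}$. We have $\partial\Psi=\sum_v\ord_v(-b')\varphi_v$, and we must show that it equals $\varphi_\infty$. Equivalently, we must show that
\begin{equation}\label{eq:spin}
\sum_v\ord_v(b')\varphi_v=0,
\end{equation}
where the sum includes $v=\infty$.

First let $v\in\{p_j,p_j'\}$. We have $\beta_\emptyset(y_v)=0$ because $b'\in\fB$. For nonempty $U\not\ni j$, we have $\beta_U(y_v)=0$ because the colour and $\Theta$ are constant. So $(g_j-1)\beta(y_v)=0$, and $\rho(y_v)$ commutes with the involution $\rho(\tau_v)$.

Next let $v$ be $\infty$ or any other prime of $S$. Since $s\ge2$ and the colour is constant, $\gamma(y_v)=1$, and $\beta_U(y_v)=0$ for every proper nonempty $U$. So the local generators map into $\Lambda$, and the resulting homomorphism on $\cG_v$ is
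\begin{equation}\label{eq:local}
\beta=\chi_{b'}\cdot1+\varphi_v\xi_v\sum_{\sigma\in\Gamma}\sigma .
\end{equation}
At all remaining places the inertia generators are killed. By Lemma \ref{lem:koch}, $\rho$ factors through $\cG$.

Put $g=g_1g_2$, and let $K_g$ be the number field fixed by $\gamma^{-1}(\langle g\rangle)$. Taking the coefficients of $1$ and $g$ maps $\Lambda\rtimes\langle g\rangle$ onto the dihedral group $\BF_2^2\rtimes\langle g\rangle$ of order $8$. The dihedral group of order $16$ is a central extension of it. In this extension $(1,0)$ and $(0,1)$ lift to involutions, and $(1,1)$ lifts to elements of order $4$. So its class restricts on $\BF_2^2$ to the cup product of the two coordinates. Pull this class back through $\rho$ to $\mathrm{Br}(K_g)[2]$.

The inertia images at $p_j$ and $p_j'$ are conjugate to $\langle(0,g_j)\rangle$, so they meet $\Lambda\rtimes\langle g\rangle$ trivially. The invariants at the places above them therefore vanish, as they do at all other places where $\rho$ is unramified.

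A place $v$ as in \eqref{eq:local} splits completely in $K_g$, and the places above it correspond to the cosets $\{\sigma,\sigma g\}$. The local class at such a place is the cup product of the coefficients of $\sigma$ and $\sigma g$ in \eqref{eq:local}. These classes add up to
\[
\varphi_v\,\chi_{b'}\cup\xi_v+2^{s-1}\varphi_v\,\xi_v\cup\xi_v=\varphi_v\,\chi_{b'}\cup\xi_v .
\]
The sum of all invariants is zero, and this is \eqref{eq:spin}.
\end{proof}

The second identity is an arithmetic form of the cyclic symmetry of Milnor's link invariants.

\begin{lemma}\label{lem:rec}
Take a cube in $p_1,\dots,p_{s+1}$ on which the colour is constant.
\begin{enumerate}
\item[(a)] If $Ip_jp_i$ is a permutation of the variables, then $\partial\mu(Ip_j;p_i)=\partial\mu(p_iI;p_j)$.
\item[(b)] If $\Theta$ is also constant, then $\partial\mu(p_\pi q;\infty)=\partial\mu((-1)p_\pi;q)$ for every $\pi$.
\end{enumerate}
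\end{lemma}

\begin{proof}
We may assume that the cube is nondegenerate. Define $\cA$ and $\rho$ as in \eqref{eq:rho}. For (a), use the generators $x_1,\dots,x_{s+1}$. For (b), add $x_0$ with $\kappa_0=\chi_{-1}$.

Let $v\in\{p_i,p_i'\}$. By the constancy assumptions, and because $v\equiv1\bmod4$, we have $\rho(y_v)\equiv1+Y_v$ modulo $(x_i)$. Here $Y_v$ is a combination of words containing every generator except $x_i$. So $\rho$ sends the relator $y_v\tau_vy_v^{-1}\tau_v^{-v}$ to $1+[x_i,Y_v]\in1+\cA_\tp$.

In (a), $\rho(y_\infty)\in1+\cA_\tp$ has trivial square, and the inertia generators at $2$ are killed. In (b), for $v\in\{2,\infty\}$ we have
\[
\rho(y_v)\equiv1+\chi_{-1}(y_v)x_0+Y_v\pmod{\cA_\tp},
\]
where $Y_v$ is a combination of words containing every generator except $x_0$. So $\rho(y_\infty)^2=1+[x_0,Y_\infty]$. At $2$, the reduction of $\rho$ modulo $1+\cA_\tp$ gives the local homomorphism $1+\chi_{-1}x_0+\xi_2Y_2$. The obstruction to lifting it is a multiple of $\chi_{-1}\cup\xi_2$, which is zero.

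In both cases, $\rho$ modulo $1+\cA_\tp$ is compatible everywhere, so it factors through $\cG$. Consider the obstruction to lifting it to $\cA^\times$, which lies in $\mathrm{Br}(\BQ)[2]\otimes\cA_\tp$. At an odd or infinite place, the local invariant is the $\cA_\tp$-part of the image of the relator, since that image is unchanged by central changes of the lift. The invariants sum to zero, so
\[
\sum_{i=1}^{s+1}[x_i,Y_{p_i}+Y_{p_i'}]=\begin{cases}0&\text{in (a)},\\ [x_0,Y_\infty]&\text{in (b)}.\end{cases}
\]
For (a), take the coefficient of the word corresponding to $p_iIp_j$. For (b), take the coefficient of $x_0x_{\pi(1)}\cdots x_{\pi(s)}x_{s+1}$.
\end{proof}

We now finish the proof of Proposition \ref{prop:equi}. Let $f$ be the indicator of a colour contained in $\mathcal C$, and let $f'$ be the indicator of a value of $\Theta$. By \eqref{eq:Psi} and \eqref{eq:box}, it suffices to show that $\|(-1)^\Psi ff'\|$ is negligible. The norm is taken in all $s+1$ variables.

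Put $\Phi_0=\sum_\pi\mu((-1)p_\pi;q)$. On a cube in the support of $ff'$, apply Lemma \ref{lem:spin} to both values of $q$ and add. The terms with $w\ne q$ cancel. By Lemma \ref{lem:rec}(b),
\[
\partial\Psi=\partial\sum_\pi\mu(p_\pi q;\infty)=\partial\Phi_0 .
\]
Expand $f'$ in characters and use the triangle inequality. This gives
\[
\|(-1)^\Psi ff'\|=\|(-1)^{\Phi_0}ff'\|\le\max_\lambda\|(-1)^{\Phi_0+\lambda(\Theta)}f\|,
\]
where $\lambda$ runs over linear forms.

By repeated use of Lemma \ref{lem:rec}(a), each entry of $\Theta$ may be replaced by some $\mu(p_\pi;q)$ without changing the last norm. The exponent then has the form in Proposition \ref{prop:multi}(ii). Since $f$ is split, that proposition and \eqref{eq:box} show that the norm is negligible. This proves Proposition \ref{prop:equi}. \qed

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N_r(X)$ be the count in Theorem \ref{thm:rank}. Taking $J=2$ there, and using \eqref{eq:nu2} and $C(1)=6/\pi^2$, we get
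\begin{equation}\label{eq:Nr}
N_r(X)=\pi_u(r)\Big(\frac3{\pi^2}X+\frac{C(1/2)}6Q_\pm(2^r)XL^{-1/4}\Big)+O(XL^{-3/8}).
\end{equation}
This is the theorem when $r=0$.

Let $r\ge1$. Whether $\coker Z^\T\simeq G$ depends only on $Z\bmod2^{h+1}$. For a Haar random $Z\in2\Mat_{(r+u)\times r}(\BZ_2)$, this event has probability $w_u(G)/\pi_u(r)$. Indeed, for $n\ge r$, a Haar random $n\times(n+u)$ matrix has cokernel $G$ with probability $w_u(G)\pi_u(r)^{-1}(\delta_0P_u^n)(r)$, by \cite{FW} and \cite[Section 4.1]{XZ}, and we take $n=r$.

Proposition \ref{prop:equi} covers every nontrivial character of the group of even matrices modulo $2^{h+1}$. So for each good class $\mathcal C$ in a box $\mathcal B$,
\[
\#\{D\in\mathcal C:2\Cl(D)[2^\infty]\simeq G\}=\frac{w_u(G)}{\pi_u(r)}|\mathcal C|+O\big(|\mathcal B|\exp(-L^c)\big).
\]
A box has $\exp(O((\log L)^2))$ classes. Summing over the good classes, and using Proposition \ref{prop:good} for the others, we obtain
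\[
\#\{0<\pm D<X:2\Cl(D)[2^\infty]\simeq G\}=\frac{w_u(G)}{\pi_u(r)}N_r(X)+O(XL^{-1/4-\delta}).
\]
Substituting \eqref{eq:Nr} completes the proof.
\end{proof}

\end{document}
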